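# A SHORT PROOF OF THE UNIQUENESS OF WEIGHTS FOR RECURRENT NETS

Claude

*Autonomous unpublished manuscript*

Keywords: recurrent networks, identifiability, observability, independence property.

## 1. Introduction

A recurrent net with $n$ neurons, $m$ inputs and $p$ outputs is a control system

$$\begin{array}{lcl} x^+ \text{ (or } \dot x) & = & \vec\sigma(Ax+Bu)\\ y & = & Cx. \end{array}\tag{1}$$

Here $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $C\in\mathbb R^{p\times n}$ are the weights, and $\vec\sigma$ applies a fixed function $\sigma:\mathbb R\to\mathbb R$ to each coordinate. The left side is the next state in discrete time and the velocity in continuous time.

Albertini and Sontag [5] showed that the input/output map from one arbitrary initial state determines the weights and that state, up to renumbering the neurons and reversing their signs. Their theorem concerns observable nets in which the rows of $B$ are nonzero and distinct up to sign. The function $\sigma$ is odd, has a linear independence property, and is globally Lipschitz in continuous time. They had treated the zero initial state in [2] and [3], and they characterized observability in [4]. See [1] for a survey, and [7] for an approach to minimality through rational systems.

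This note gives a short, self-contained proof of the theorem of [5], with the same hypotheses and conclusion. We pair off, all at once, those neurons of the two nets that receive the same total input in every experiment. One comparison of coefficients shows that unpaired neurons feed neither the paired ones nor the output. In an observable net, therefore, every neuron is paired.

This makes unnecessary the apparatus that accompanies the theorem in [5]: the recursively defined layers of neurons leading back from the output, the associated invariant coordinate subspace, and the observability criterion of [4]. There is no induction, and signs are dealt with once, at the start. Observability is used only through its definition, and the criterion of [4] comes out as a consequence (Remark 4.3). The text of [5] available to us ends before its proof section, so this comparison is with the tools set up there and is not a line-by-line one.

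The ingredients come from earlier work. Matching neurons by linear independence is Sussmann's method for feedforward nets [8]. The independence property and the reduction to one variable along a generic line appear in [6]. Passing from a linear identity between states to an identity between activations, by a time step or a derivative, is the method of [4], which together with [5] is the closest work to ours. Defining a correspondence by behavior and then checking that it is closed is a familiar device in automata theory. Our contribution is the way these are put together.

## 2. The activation function σ

Following [5], we say that $\sigma$ has the *independence property* (**IP**) if the functions

$$1,\ \sigma(b_1s+\beta_1),\ \ldots,\ \sigma(b_ls+\beta_l)$$

of $s\in\mathbb R$ are linearly independent whenever all $b_i\ne0$ and $(b_i,\beta_i)\neq\pm(b_j,\beta_j)$ for $i\ne j$.

Call a row vector *positive* if it is nonzero and its first nonzero entry is positive.

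**Lemma 2.1** Let $\sigma$ have property **IP**. The functions $v\mapsto\sigma(a+bv)$ on $\mathbb R^m$, indexed by the pairs $(a,b)$ with $a\in\mathbb R$ and $b$ a positive row, are linearly independent.

*Proof.* Take distinct pairs $(a_1,b_1),\ldots,(a_l,b_l)$ and put $w=(1,\varepsilon,\ldots,\varepsilon^{m-1})^{\top}$. For small $\varepsilon>0$, every $b_iw$ is positive, and $b_iw\neq b_jw$ whenever $b_i\ne b_j$. The pairs $(b_iw,a_i)$ are then distinct up to sign. By **IP**, the restrictions of the $l$ functions to the line $v=sw$ are already independent. ∎

## 3. Statement of the main result

Write $\Sigma=(A,B,C,x_0)_\sigma$ for the system (1) started at $x_0$, and $M_i$ for row $i$ of a matrix $M$. The class $\mathcal S$ consists of the systems with

$$B_i\neq0\ \text{ for all } i,\qquad B_i\neq\pm B_j\ \text{ for all } i\neq j.$$

Inputs are finite sequences in $\mathbb R^m$ in discrete time. In continuous time they are measurable, essentially bounded functions on intervals $[0,\tau]$. Outputs include the value at time zero.

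Two initialized systems with the same $m$ and $p$ are *i/o equivalent* if each input produces the same output in both. Two states of one system are *indistinguishable* if starting from them gives i/o equivalent systems. A system is *observable* if indistinguishable states are equal.

**Definition 3.1** Let $\Sigma=(A,B,C,x_0)_\sigma$ and $\tilde\Sigma=(\tilde A,\tilde B,\tilde C,\tilde x_0)_\sigma$ have $n$ and $\tilde n$ neurons. They are *equivalent* if $n=\tilde n$ and

$$\tilde A=T^{-1}AT,\qquad \tilde B=T^{-1}B,\qquad \tilde C=CT,\qquad \tilde x_0=T^{-1}x_0$$

for some signed permutation matrix $T$, that is, a permutation matrix times a diagonal matrix with diagonal entries $\pm1$.

These matrices form a group, so this is an equivalence relation.

**Theorem 1** (Albertini and Sontag [5]) *Let $\sigma$ be odd and have property* **IP**. *In continuous time, let it also be globally Lipschitz. Then two observable initialized systems $\Sigma,\tilde\Sigma\in\mathcal S$ are i/o equivalent exactly when they are equivalent.*

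## 4. Proof of the main result

Since $\sigma$ is odd, $\vec\sigma$ commutes with every signed permutation matrix $T$. Hence $x\mapsto T^{-1}x$ carries the trajectories of a system to those of the equivalent system and preserves outputs. So equivalent systems are i/o equivalent. Equivalence also preserves observability and membership in $\mathcal S$.

Conversely, let $\Sigma$ and $\tilde\Sigma$ be i/o equivalent. We may replace each by an equivalent system, so we assume that all rows of $B$ and $\tilde B$ are positive.

Let $R$ be the set of pairs of states $(x,\tilde x)$ reached from $(x_0,\tilde x_0)$ by applying a common input to the two systems, including $(x_0,\tilde x_0)$ itself. Call neuron $i$ of $\Sigma$ and neuron $j$ of $\tilde\Sigma$ *twins* if

$$B_i=\tilde B_j\qquad\text{and}\qquad A_ix=\tilde A_j\tilde x\ \text{ for all }(x,\tilde x)\in R.$$

Neither $B$ nor $\tilde B$ has a repeated row, so each neuron has at most one twin. Renumber the neurons of each system so that the pairs of twins are $(1,1),\ldots,(k,k)$, where $k\ge0$.

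**Claim.** *If row vectors $c$ and $\tilde c$ satisfy $cx=\tilde c\tilde x$ on $R$, then their first $k$ entries agree and all their other entries vanish.*

*Proof of the Claim.* Take $(x,\tilde x)\in R$ and continue from it with a constant input $v\in\mathbb R^m$. The pair of states stays in $R$, so the assumed identity persists. In discrete time, evaluate it after one step. In continuous time, take its right derivative at the start of the continuation, which is $C^1$ because $\sigma$ is continuous. In both cases,

$$\sum_{i=1}^{n} c_i\,\sigma(A_ix+B_iv)=\sum_{j=1}^{\tilde n}\tilde c_j\,\sigma(\tilde A_j\tilde x+\tilde B_jv)\qquad\text{for all }v\in\mathbb R^m. \tag{2}$$

Each side is a linear combination of distinct members of the independent family of Lemma 2.1. So if $c_i\neq0$, the $i$-th term on the left also occurs on the right: for some $j$,

$$B_i=\tilde B_j,\qquad A_ix=\tilde A_j\tilde x,\qquad c_i=\tilde c_j.$$

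The first equation alone determines $j$. Thus the same $j$ serves for every $(x,\tilde x)\in R$, and $i$ and $j$ are twins. We conclude that $c_i\ne0$ implies $i\le k$ and $c_i=\tilde c_i$. By symmetry, so does $\tilde c_i\neq0$. This proves the Claim.

The Claim applies to $(C_r,\tilde C_r)$ for every $r$, by i/o equivalence. It applies to $(A_i,\tilde A_i)$ for every $i\le k$, by the definition of twins. Also $B_i=\tilde B_i$ for $i\le k$. Therefore the triples $(A,B,C)$ and $(\tilde A,\tilde B,\tilde C)$ both have the form

$$\begin{pmatrix}A'&0\\ *&*\end{pmatrix},\qquad \begin{pmatrix}B'\\ *\end{pmatrix},\qquad \begin{pmatrix}C'&0\end{pmatrix},\tag{3}$$

with the same blocks $A'\in\mathbb R^{k\times k}$, $B'\in\mathbb R^{k\times m}$ and $C'\in\mathbb R^{p\times k}$.

In a system of the form (3), the first $k$ coordinates evolve independently of the others and determine the output. States that agree in these coordinates are thus indistinguishable. Observability of the two systems forces $n=k=\tilde n$, and so $(A,B,C)=(\tilde A,\tilde B,\tilde C)$. Finally, $x_0$ and $\tilde x_0$ are now indistinguishable states of one observable system, so $x_0=\tilde x_0$. This proves Theorem 1. ∎

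Observability was not used in reaching (3). The two remarks below draw on this, under the same assumptions on $\sigma$.

**Remark 4.2** Suppose that $\Sigma,\tilde\Sigma\in\mathcal S$ are i/o equivalent and only $\Sigma$ is known to be observable. Then (3) gives $n=k\le\tilde n$. So an observable net in $\mathcal S$ has the fewest neurons among the nets in $\mathcal S$ with its i/o map.

**Remark 4.3** Let $\mathcal O_{\rm c}(A,C)$ be the largest $A$-invariant subspace of $\ker C$ that is spanned by standard basis vectors. The criterion of [4], quoted as Proposition 3.4 in [5], says that a system in $\mathcal S$ is observable exactly when

$$\mathcal O_{\rm c}(A,C)=0\qquad\text{and}\qquad\ker A\cap\ker C=0.$$

To recover it, first assume both conditions, which are invariant under equivalence, and let $x_0,\tilde x_0$ be indistinguishable. Derive (3) for the two copies of the system started at these states. The same sign changes and renumbering serve for both copies, since twins have equal rows of $B$. The last $n-k$ basis vectors span an $A$-invariant subspace of $\ker C$, so $k=n$. The definition of twins now gives $Ax_0=A\tilde x_0$. Since also $Cx_0=C\tilde x_0$, we get $x_0=\tilde x_0$.

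Conversely, if $\mathcal O_{\rm c}(A,C)\ne0$, a renumbering puts the system in the form (3) with $k<n$, so it is not observable. If $0\neq z\in\ker A\cap\ker C$, apply a common input from the states $0$ and $z$. In discrete time the trajectories coincide from the first step on, and in continuous time they differ by the constant $z$. Since $Cz=0$, the two states are indistinguishable.
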